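# On self-training with noisy labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-training algorithm enlarges its training sample with its own most confident predictions. Cholaquidis, Fraiman and Sued showed that a kernel version is consistent when the training sample is fixed and carries the Bayes labels, and a valley separates the classes. We ask how much unlabelled data the same algorithm tolerates when it starts from an ordinary noisy training sample, large enough for the supervised kernel rule to be consistent.

With $n$ labelled and $l$ unlabelled points, and bandwidths satisfying $nh^d/\log n\to\infty$, the algorithm is consistent if and only if $\lim l/n\le 1/\varepsilon-2$. Here $\varepsilon$ is the lowest noise level within the noisier class. Beyond twice this threshold, almost all points receive the same label, however deep the valley. On the other hand, undersmoothing restores consistency for any amount of unlabelled data, with no cluster assumption. The two behaviours separate when $nh^d$ is of order $\log n$.

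*Self-training; Label noise; Consistency; Bootstrap percolation.*

## 1 Introduction

Self-training goes back to Scudder (1965) and became popular after Yarowsky (1995); see Amini et al. (2022) for a survey. A classifier labels the points about which it is most confident, and is then refitted as if these *pseudo-labels* had been observed.

Cholaquidis, Fraiman and Sued (2018), hereafter CFS, studied a nonparametric version based on the majority vote in a window of radius $h$. They keep the size $n$ of the training sample fixed and let the size $l$ of the unlabelled sample grow. Their consistency theorem requires a valley of the density between the classes, and also that every training label agree with the Bayes rule.

Much of the later theory concerns linear classifiers (Oymak and Gulcu, 2020; Hadjadj et al., 2021; Frei et al., 2022), or minimizers of a regularized loss under an expansion condition (Wei et al., 2021). It is also known that unlabelled data can do harm. Cozman et al. (2003) trace this to misspecified models, Arazo et al. (2020) document the reinforcement of wrong pseudo-labels in experiments, and Wu et al. (2026) study a trade-off between denoising and loss of signal. We know of no result that determines when self-training preserves the consistency of a nonparametric rule.

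This is the question addressed here. We give the CFS algorithm a training sample drawn from the model, with $h\to0$ and $nh^d\to\infty$. The window rule is then universally consistent without any unlabelled data (Devroye and Wagner, 1980). How many unlabelled points can be added before consistency is lost?

For the usual bandwidths we find the exact answer, which is a constant multiple of $n$. The constant depends only on the extreme values of the regression function, and the density plays no role. In the typical semi-supervised regime $n\ll l$, the output is asymptotically constant. However, if the windows are so small that $nh^d=o(\log n)$, the algorithm is consistent again, no matter how large $l$ is. Some windows are then unanimous by chance, and this lets each class start growing before the other invades it.

The proofs treat the algorithm as two competing threshold growth processes (Gravner and Griffeath, 1993). We borrow the notion of a critical droplet from Aizenman and Lebowitz (1988), and that of growth among obstacles from Gravner and McDonald (1997). The counting argument that stops the growth is of the kind used by Morris (2000), localized with exponential weights as in Ginosar and Holzman (2000). The Peierls and sprinkling arguments are standard in percolation.

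Section 2 fixes the notation, and Section 3 describes the threshold and the limit rule. Section 4 recalls the algorithm. Section 5 gives the consistency results, and Section 6 their converse. Sections 7 and 8 contain examples and a discussion of the hypotheses, and Section 9 concludes. All proofs are in Appendices A and B.

## 2 Notation and set-up

Let $d\ge2$. We write $B(x,r)$ for the open Euclidean ball, $B(A,r)=\bigcup_{x\in A}B(x,r)$, and $|A|$ for Lebesgue measure. The pair $(X,Y)$ takes values in $S\times\{0,1\}$, where $S\subset\mathbb R^d$. The law $P_X$ of $X$ has density $f$, and $\eta(x)=\mathbb E(Y\mid X=x)$. For $a=0,1$, put
$$e_a(x)=\mathbb P(Y\ne a\mid X=x),\qquad I_a=\{x\in S:e_a(x)<1/2\}.$$
Thus $e_0=\eta$ and $e_1=1-\eta$. The Bayes rule $g^*$ equals $a$ on $I_a$, and its risk is $L^*$. Define
$$\varepsilon_a=\inf_S e_a,\qquad \varepsilon=\max(\varepsilon_0,\varepsilon_1).$$

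The training sample $\mathcal D^n=\{(X^i,Y^i)\}_{i\le n}$ and the pairs $(X_i,Y_i)$, $i\le l$, are independent copies of $(X,Y)$. Of the latter, only $\mathcal X_l=\{X_1,\dots,X_l\}$ is observed. Both $l$ and the bandwidth $h$ depend on $n$. The following hypotheses hold throughout.

- **H1.** $\mathbb P\{\eta(X)=1/2\}=0$.
- **H2.** $I_0$ and $I_1$ are non-empty and connected.
- **H3.** $S$ is compact and convex with non-empty interior, $f$ is continuous and positive on $S$, $\eta$ is continuous on $S$, and $\varepsilon>0$.
- **H4.** $h\to0$, $\lambda:=nh^d\to\infty$, and $\rho_n:=l/n\to\rho\in(0,\infty]$.

The first two are those of CFS. By H2, $\varepsilon<1/2$.

We call $B(x,h)$ the *window* of $x\in S$, and set $m(x)=nP_X(B(x,h))$. The letters $c,C$ denote positive constants independent of $n$. By convexity, $|S\cap B(x,r)|\ge cr^d$ for $x\in S$ and $r\le1$. Hence $c\lambda\le m\le C\lambda$ on $S$.

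If $\tilde Y_i$ is the label assigned to $X_i$, the error rate is $L_n=l^{-1}\#\{i:\tilde Y_i\neq Y_i\}$. Points left unclassified count as errors. The algorithm is *consistent* if $\mathbb EL_n\to L^*$.

## 3 Theoretical limit rule

Put
$$s_n=1+\rho_n/2,\qquad q^*=(1+\rho/2)\,\varepsilon,\qquad \rho^*=1/\varepsilon-2 .$$
Then $\rho\le\rho^*$ is equivalent to $q^*\le1/2$, and $\rho>2\rho^*$ is equivalent to $q^*>1-\varepsilon$.

These quantities have a simple informal meaning. Consider a point $x$ at the edge of a large region already labelled $a$. Half of its window lies in that region, so it sees $\rho_n/2$ pseudo-labels $a$ for each observed label. The share of votes against $a$ is therefore $e_a(x)/s_n$ instead of $e_a(x)$. The other label has no such help until it starts, and it cannot start while $a$ has candidates with a share below $\varepsilon_{1-a}$. The label that starts first should thus advance until $e_a=q^*$.

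Call $a$ a *leading label* if $\varepsilon_a\le\varepsilon_{1-a}$. For $\rho>\rho^*$ and a leading label $a$, define
$$g_a(x)=\begin{cases}a,& e_a(x)<q^*,\\ 1-a,&\text{otherwise.}\end{cases}$$
Since $\max_S e_a=1-\varepsilon$, this rule is constant when $\rho>2\rho^*$.

## 4 Algorithm

Let $N_a(x)$ be the number of training points with label $a$ in the window of $x$. Let $M_a(x)$ be the current number of points of $\mathcal X_l$ with pseudo-label $a$ in that window, and let $V_a=N_a+M_a$.

- **Initialization.** No point of $\mathcal X_l$ is classified.
- **Step.** Among the unclassified points with $V_0+V_1>0$, choose one that minimizes $\min(V_0,V_1)/(V_0+V_1)$. Give it the majority label of its window.
- **Output.** The labels assigned when no further step is possible.

CFS break ties in favour of the window containing most points of $\mathcal X_l$. Our results hold for this rule and for any other that does not use the unobserved labels.

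Fix a level $u\in(0,1/2)$. An unclassified point is *$(a,u)$-ready* if $V_a>0$ and $(1-u)V_{1-a}\le uV_a$. Time $j$, meaning the state after $j$ steps, is *$u$-stable* if no point is ready for either label. Let $T(u)$ be the first $u$-stable time. It exists because the final time is stable. If $u<u'$, every $u'$-stable time is $u$-stable, so $T(u)\le T(u')$.

For a classified point $v$, let $\operatorname{pre}(v)$ count its *predecessors*: the points in its window that received the same pseudo-label before it.

We say that $x\in S$ is *$(a,\delta)$-good* if
$$\big|\#(\mathcal X_l\cap A)-lP_X(A)\big|\le\delta\rho_nm(x)\quad\text{for all convex }A\subset B(x,h),$$
$$N_a(x)\ge(1-e_a(x)-\delta)\,m(x),\qquad N_{1-a}(x)\le(e_a(x)+\delta)\,m(x).$$
It is *$\delta$-regular* if it is both $(0,\delta)$-good and $(1,\delta)$-good. The next result contains the properties of the algorithm that we need.

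**Proposition 1.**

*(i) If a $(1-a,\delta)$-good point $v$ receives the pseudo-label $a$ by time $T(u)$, then*
$$u\operatorname{pre}(v)\ge(e_a(v)-u-\delta)\,m(v).$$

*(ii) If an $(a,\delta)$-good point $x\in\mathcal X_l$ is unclassified at a $u$-stable time, then at that time*
$$uM_a(x)\le(e_a(x)-u+\delta)\,m(x)+M_{1-a}(x).$$

*(iii) All the pseudo-labels assigned between two consecutive $u$-stable times are equal.*

Partition $\mathbb R^d$ by a cubic grid of side $h$, and call *cells* the $O(h^{-d})$ cubes that meet $S$. A random family $\mathfrak B$ of cells is *sparse*, with constant $c>0$, if for large $n$ and any distinct cells $Q_1,\dots,Q_k$,
$$\mathbb P(Q_1,\dots,Q_k\in\mathfrak B)\le e^{-c\lambda k}.$$

**Proposition 2.** *For each $\delta>0$, the cells containing a point of $S$ that is not $\delta$-regular form a sparse family, with some constant $c_\delta$. If $\lambda\ge c_\delta^{-1}\log n$, then all points of $S$ are $\delta$-regular with probability tending to one.*

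## 5 Consistency of the algorithm

We use three lemmas. The first says that label $a$ advances where $e_a<s_nu$. The second says that it cannot appear where $e_a>s_nu$, except near atypical windows. The third allows us to go around those windows. A set is *filled* if all the points of $\mathcal X_l$ in it are classified.

**Lemma 1.** *For each $\zeta\in(0,1)$ there are $K_0\ge3$ and $\delta_0\in(0,\zeta/8]$ such that the following holds for each $K\ge K_0$, all large $n$ and all $u$. Consider a $u$-stable time and a path $\Gamma\subset S$. Suppose that every $x\in S\cap B(\Gamma,(K+1)h)$ is $(a,\delta_0)$-good and satisfies*
$$e_a(x)\le s_nu-\zeta,\qquad M_{1-a}(x)\le\delta_0m(x).$$
*If $B(z,Kh)$ is filled for one $z\in\Gamma$, then it is filled for every $z\in\Gamma$.*

Given $\theta>0$ and a family $\mathfrak B$ of cells, define
$$\Phi(x)=\sum_{Q\in\mathfrak B}e^{-\theta\, d(x,Q)/h}.$$
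Note that $\Phi\ge1$ on the cells of $\mathfrak B$, and that $\Phi(y)\le e^{\theta\|x-y\|/h}\Phi(x)$.

**Lemma 2.** *Let $\zeta\in(0,1)$, $\delta\le\zeta/8$ and $\theta=\zeta/4$. There is $c_\zeta\in(0,1)$ such that the following holds for all large $n$ and all $u$. Let $\mathfrak B$ contain every cell with a point of $S$ that is not $(1-a,\delta)$-good. If $x$ receives the pseudo-label $a$ by time $T(u)$ and $e_a(x)\ge s_nu+2\zeta$, then $\Phi(x)\ge c_\zeta$.*

**Lemma 3.** *Let $\mathfrak B$ be sparse, and fix $\theta,b,r>0$. With probability tending to one, uniformly in $x,y\in S$, there is a path from $x$ to $y$ inside $B([x,y],r)$ on which $\Phi<b$.*

**Theorem 1.** *Assume H1–H4.*

*(a) If $\rho\le\rho^*$, the algorithm is consistent.*

*(b) For every $\rho\in(0,\infty]$ there is $\kappa_1>0$, depending only on $\rho$ and the law of $(X,Y)$, such that the algorithm is consistent whenever $nh^d\le\kappa_1\log n$ for large $n$.*

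## 6 Beyond the threshold

When all windows are regular, one label forms a droplet able to grow while the other is still negligible. This is easy to prove if $\varepsilon_0\ne\varepsilon_1$. It remains true when $\varepsilon_0=\varepsilon_1$, so symmetry between the classes gives no protection.

**Lemma 4.** *Fix $K\ge1$, then a small enough $\alpha>0$, and then a small enough $\delta>0$. For large $n$, if all points of $S$ are $\delta$-regular, there are a leading label $a$ and an $(\varepsilon-2\delta)$-stable time at which:*

- *$M_{1-a}\le\alpha m$ on $S$;*
- *some ball $B(z,Kh)$, with $z\in S$ and $e_a(z)\le\varepsilon+2\alpha$, is filled.*

To identify the limit for $\rho^*<\rho\le2\rho^*$, we use the analogue of H1 and H2 at the level $q^*$. It holds automatically when $\rho>2\rho^*$.

- **H5.** For each leading label $a$, $\mathbb P\{e_a(X)=q^*\}=0$, the set $\{e_a<q^*\}$ is connected, and $\{e_a>q^*\}$ is connected or empty.

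**Theorem 2.** *Assume H1–H4 and $\rho>\rho^*$.*

*(a) There are $\kappa_2,c>0$, depending only on $\rho$ and the law of $(X,Y)$, such that $\mathbb P(L_n\ge L^*+c)\to1$ whenever $nh^d\ge\kappa_2\log n$ for large $n$.*

*(b) If $nh^d/\log n\to\infty$ and H5 holds, then*
$$\min_{a\text{ leading}}\ \frac1l\,\#\{i:\tilde Y_i\ne g_a(X_i)\}\to0\quad\text{in probability.}$$

Together, the two theorems give the threshold announced in the abstract.

**Corollary.** *Assume H1–H4 and $nh^d/\log n\to\infty$. The algorithm is consistent if and only if $\rho\le1/\varepsilon-2$. If $\rho>2/\varepsilon-4$, the proportion of $\mathcal X_l$ receiving the more frequent pseudo-label tends to one in probability.*

## 7 Examples

Take $S=[-1,1]^d$ and $h=n^{-\beta}$ with $0<\beta<1/d$.

### 7.1 A linear regression function

Let $\eta(x)=1/2+0.45x_1$, so that $\varepsilon=0.05$ and $\rho^*=18$. For uniform $X$ the theorems give the following limits.

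| $\lim l/n$ | Decision boundary | Error rate |
|---|---|---|
| at most $18$ | $x_1=0$ | $0.275=L^*$ |
| $30$ | $x_1=2/3$ or $x_1=-2/3$ | $0.375$ |
| above $36$ | none | $0.5$ |

The second column is unchanged if $f$ is proportional to $10^{-6}+x_1^2$, although this density has a deep valley exactly on the Bayes boundary. With $h=(\sqrt{\log n}/n)^{1/d}$ instead, the algorithm is consistent in all three rows.

### 7.2 A logistic model

If $\eta(x)=1/(1+e^{-tx_1})$ with $t>0$, then $\rho^*=e^t-1$. Consistency holds exactly when $\lim(n+l)/n\le e^t$. In general, $(n+l)/n$ must not asymptotically exceed the largest posterior odds of either class.

## 8 Some remarks regarding the assumptions

1. CFS require $Y^i=g^*(X^i)$ for all $i\le n$. A sample from the model has this property with probability $(1-L^*)^n$. Their setting and ours are therefore different, and the results do not conflict.

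2. H2 is not needed when $nh^d=o(\log n)$. The proof of Theorem 1(b) then applies to each component of $I_a\cap\operatorname{int}S$ separately.

3. Suppose that pseudo-labels vote with a weight $\omega_n\le1$. The proofs are unchanged after multiplying every count of points of $\mathcal X_l$ by $\omega_n$ and setting $\rho_n=\omega_nl/n$. The Corollary thus gives the largest admissible total weight of the pseudo-labels.

4. Three cases are left open: $nh^d$ between $\kappa_1\log n$ and $\kappa_2\log n$ when $\rho>\rho^*$; densities that are not bounded below on their support; and $d=1$, where Lemma 3 is not available.

## 9 Concluding remarks

Self-training can turn a universally consistent rule into a constant one, with no misspecified model and in the presence of a valley. The cause is the comparison of confidences across regions, since a region that already holds pseudo-labels looks more reliable than one that does not. There are two ways to keep consistency. One is to limit the total weight of the pseudo-labels to $(1/\varepsilon-2)n$, which requires some knowledge of the noise. The other is to take $1\ll nh^d\ll\log n$, which requires none.

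## Appendix A

Lemmas 5 and 6, used below, are stated and proved in Appendix B.

*Proof of Proposition 1.* Put $\Delta=(1-u)N_{1-a}-uN_a$. Then $\Delta\ge(e_a-u-\delta)m$ at $(1-a,\delta)$-good points, and $\Delta\le(e_a-u+\delta)m$ at $(a,\delta)$-good points.

A step taken from a time that is not $u$-stable chooses a point that is ready for the label it receives. In case (i) this gives $u\operatorname{pre}(v)\ge\Delta(v)$.

In case (ii), $x$ is not ready, so $uV_a\le(1-u)V_{1-a}$. Hence $uM_a\le\Delta+M_{1-a}$.

For (iii), suppose that the first step after a stable time assigns $a$. Assigning $a$ increases only $V_a$, so it cannot make any point $(1-a,u)$-ready. By induction, every step up to the next stable time assigns $a$. ∎

*Proof of Lemma 1.* It suffices to show that if $B(z,Kh)$ is filled, with $z\in\Gamma$, then so is $B(z,(K+1/K)h)$. We can then move along $\Gamma$ in steps of length at most $h/K$.

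Suppose that $x\in\mathcal X_l$ lies in the larger ball and is unclassified. Let $A=B(x,h)\cap B(z,Kh)$. The shell between the two balls meets $B(x,h)$ in volume at most $Ch^d/K$. Lemma 5, with $r=h$ and $D=(K+1/K)h$, and the continuity of $f$ give
$$P_X(A)\ge\big(1/2-C/K-o(1)\big)P_X(B(x,h)).$$
The set $A$ is convex and filled. For $K_0$ large and $\delta_0$ small it follows that
$$M_a(x)\ge\big(1/2-C/K-o(1)-\delta_0-\delta_0/\rho_n\big)\rho_nm(x)\ge(1/2-\zeta/8)\rho_nm(x).$$
Write $t=u\rho_n$, so that $s_nu=u+t/2$. Proposition 1(ii) yields
$$t(1/2-\zeta/8)\le e_a(x)-u+2\delta_0\le\min(t/2-\zeta,\,1)+\zeta/4 .$$
If $t\le4$, the left side is at least $t/2-\zeta/2$. If $t>4$, it exceeds $3/2$. Both cases are impossible. ∎

*Proof of Lemma 2.* Add to $\mathfrak B$ all cells that meet $\{e_a<s_nu+\zeta\}$. By uniform continuity their distance from $x$ is bounded below, so $\Phi(x)$ changes by $O(h^{-d}e^{-c/h})=o(1)$. It is thus enough to bound the new sum from below. Let $D$ be the union of the enlarged family. We may assume $d(x,D)\ge2h$, since otherwise $\Phi(x)\ge e^{-2\theta}$.

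Let $Z$ be the set of points outside $D$ that have pseudo-label $a$ at time $T(u)$. Let $Z^\circ=\{v\in Z:d(v,D)\ge h\}$, and write $M(v)=\#(\mathcal X_l\cap B(v,h))$. For $v\in Z$ we have $|M(v)-\rho_nm(v)|\le\delta\rho_nm(v)$. Also $u\rho_n\le2s_nu\le2$. Proposition 1(i) therefore gives
$$\operatorname{pre}(v)\ge\Big(\frac12+\frac{\zeta-\delta}{u\rho_n}\Big)\rho_nm(v)\ge\frac{1+\zeta-\delta}{2(1+\delta)}M(v)\ge\Big(\frac12+\theta\Big)M(v).$$

The predecessors of a point of $Z^\circ$ belong to $Z$. Put $w(v)=e^{-\theta\|v-x\|/h}$. Since $(2-\theta)(1/2+\theta)\ge1+\theta$, Lemma 6(i) gives $\sum_ZwM\ge(1+\theta)\sum_{Z^\circ}wM$. That is,
$$\theta\sum_{Z^\circ}wM\le\sum_{Z\setminus Z^\circ}wM. \tag{1}$$

The point $x$ has at least $M(x)/2$ predecessors, all in $Z^\circ$. So the left side of (1) is at least $c\theta(lh^d)^2$.

A ball of radius $h/2$ containing a point of $Z$ lies in the window of that point. Hence at most $Clh^d$ points of $Z$ are within distance $h$ of a given cell $Q$, and each has weight at most $e^\theta e^{-\theta d(x,Q)/h}$. So the right side of (1) is at most $C(lh^d)^2\Phi(x)$, and the result follows. ∎

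*Proof of Lemma 3.* In a plane through $x$ and $y$, take the square lattice of mesh $h$ with origin $x$ and first axis pointing to $y$. Let $k=\lfloor\|x-y\|/h\rfloor$ and $R=\lfloor r/(2h)\rfloor$. Keep the sites $(i,j)$ with $-R\le i\le k+R$ and $|j|\le R$. Call a site *dirty* if $\Phi\ge b':=be^{-\theta}$ there, and *clean* otherwise. A nearest-neighbour path of clean sites from $(0,0)$ to $(k,0)$, continued straight to $y$, has the required properties.

For a set $A$ of sites, put $W_Q=\sum_{z\in A}e^{-\theta d(z,Q)/h}$. There is $C_1$ such that $W_Q\le C_1$ and $\sum_QW_Q\le C_1\#A$. Let $c$ be the sparseness constant and $t=c\lambda/C_1$. By convexity, $e^{tW_Q}-1\le e^{c\lambda}W_Q/C_1$. Expanding the product and using sparseness,
$$\mathbb E\,e^{t\sum_{z\in A}\Phi(z)}=\mathbb E\prod_Q\big(1+\mathbb I_{\{Q\in\mathfrak B\}}(e^{tW_Q}-1)\big)\le\prod_Q(1+W_Q/C_1)\le e^{\#A}.$$
Hence all sites of $A$ are dirty with probability at most $\pi_n^{\#A}$, where $\pi_n=e^{1-tb'}\to0$.

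Suppose that the two end sites are clean but are not joined by a clean path. By planar duality (see Timár, 2013), they are separated in the rectangle by a set of dirty sites that is connected when diagonal steps are allowed. This set contains a site $(i,0)$ with $0<i<k$. It also meets the path that follows the axis but goes around the square of centre $(i,0)$ and radius $t_i=\min(i,k-i,R)$. So it contains a self-avoiding path of $t_i$ sites starting at $(i,0)$.

The probability of failure is therefore at most
$$2\pi_n+2\sum_{j\ge1}(8\pi_n)^j+k(8\pi_n)^R.$$
This tends to zero uniformly, because $k\le CR$. ∎

*Proof of Theorem 1.* Fix $a$. Consider a constant $q\ge1/2$ such that $u=q/s_n<1/2$ for large $n$, and set $G_q=\{x\in\operatorname{int}S:e_a(x)<1-q\}$. Say that $x$ is *captured* if, for every $K$, with probability tending to one all points of $\mathcal X_l\cap B(x,Kh)$ have pseudo-label $a$ at time $T(u)$.

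*Step 1: capture spreads in $G_q$.* Let $\Lambda\subset G_q$ be compact and convex. Choose $r,\zeta>0$ such that $B(\Lambda,2r)\subset S$ and $e_a\le1-q-2\zeta$ on this set. There we have $e_{1-a}\ge s_nu+2\zeta$ and $e_a\le s_nu-\zeta$.

Take $\delta_0$ and $K\ge K_0$ from Lemma 1, and $\theta=\zeta/4$. Let $\mathfrak B$ be any sparse family containing the cells with a point that is not $(a,\delta_0)$-good; Proposition 2 provides one. Call $x,y\in\Lambda$ *linked* if they are joined by a path as in Lemma 3, with $b=c_\zeta e^{-\theta(K+2)}$.

Within distance $(K+2)h$ of such a path, $\Phi<c_\zeta<1$. So all points there are $(a,\delta_0)$-good. By Lemma 2, applied to the label $1-a$, none of them has pseudo-label $1-a$ at time $T(u)$. Lemma 1 now gives:

> $(\star)$ If $x,y$ are linked and $B(x,Kh)$ is filled at time $T(u)$, then all points of $\mathcal X_l\cap B(y,Kh)$ have pseudo-label $a$ at that time.

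Apply $(\star)$ and Lemma 3 to the segments of a polygonal path. It follows that if one point of $G_q$ is captured, so is every point of its component.

*Step 2: the start in case (a).* Here $s=\lim s_n$ is finite and $\varepsilon_a\le1/(2s)$. Fix $x\in I_a\cap\operatorname{int}S$. Join a minimizer of $e_a$ to $x$ by a path in $I_a$. Choose $q\in(1/2,s/2)$ such that $e_a<1-q$ on this path.

Now contract the path slightly towards $x$. By convexity of $S$, the new path lies in $G_q$. Since $\varepsilon_a<q/s$, it starts at a point $x_0$ with $e_a(x_0)<q/s-2\delta$ for some $\delta>0$.

With probability tending to one, $x_0$ is linked to itself and all points of $B(x_0,Kh)$ are $\delta$-regular. On that ball $M_{1-a}=0$ at time $T(u)$, so the right side in Proposition 1(ii) is negative. The ball is therefore filled, with pseudo-label $a$. Hence $x_0$ is captured, and by Step 1 so is $x$.

*Step 3: the start in case (b).* Take $q=1/2$. The set $G_{1/2}=I_a\cap\operatorname{int}S$ is connected, by H2 and the same contraction of paths. Let $\Lambda\subset G_{1/2}$ be a closed ball with centre $x_0$. Take $\delta_0$ and $K=K_0$ as in Step 1, and put $\sigma=\delta_0/2$.

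We generate the training labels in two stages. Given $X^i=x$, draw independently a Bernoulli variable $\xi_i$ with mean $\sigma(1-e_a(x))$, and a label $\bar Y^i$ with
$$\mathbb P(\bar Y^i\ne a\mid X^i=x)=\bar e_a(x):=\frac{e_a(x)}{1-\sigma(1-e_a(x))}.$$
Set $Y^i=a$ if $\xi_i=1$, and $Y^i=\bar Y^i$ otherwise. This gives the correct law. Moreover, $\bar e_a$ is continuous and $\bar e_a\le\min(1,e_a+\sigma)$.

A point that is $\sigma$-regular for the labels $\bar Y^i$ and their regression function is thus $(a,\delta_0)$-good for the labels $Y^i$. Let $\mathfrak B$ consist of the cells where this regularity fails. It is sparse by Proposition 2, and it does not depend on the $\xi_i$.

Fix any deterministic sequence $y=y_n\in\Lambda$. Choose at least $ch^{-d}$ points $z\in\Lambda$ whose balls $B(z,(K+1)h)$ are disjoint. By Lemma 3 and Markov's inequality, with probability tending to one at least half of them are linked to $y$.

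Condition on all the positions and on the $\bar Y^i$. By regularity, the ball of a linked $z$ contains at most $C\lambda$ training points. They all have $\xi_i=1$ with probability at least $(\sigma/2)^{C\lambda}=:e^{-C_2\lambda}$, independently for different $z$. Take $\kappa_1=1/(2C_2)$. Then
$$h^{-d}e^{-C_2\lambda}\ge\sqrt n/\lambda\to\infty .$$
So, with probability tending to one, some linked $z$ has only training labels $a$ in its ball.

For this $z$, at time $T(u)$ we have $V_{1-a}=0<N_a$ on $B(z,Kh)$. Stability forces this ball to be filled. By $(\star)$, all points of $\mathcal X_l\cap B(y,Kh)$ have pseudo-label $a$.

Any ball $B(x_0,K'h)$ is covered by boundedly many balls $B(y,Kh)$ with $y\in\Lambda$. Thus $x_0$ is captured, and by Step 1 so is every point of $I_a\cap\operatorname{int}S$.

*Step 4: conclusion.* Let $\mathcal F_x$ be the event that some point of $\mathcal X_l\cap B(x,h)$ does not end with pseudo-label $a$. In both cases we have shown that $\mathbb P(\mathcal F_x)\to0$ for all $x\in I_a\cap\operatorname{int}S$. Take a compact subset $A$ of this open set, and a compact neighbourhood $A'$ of $A$ inside it. For large $n$,
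$$\#\{i:X_i\in A,\ \tilde Y_i\ne a\}\le Ch^{-d}\int_{A'}\#(\mathcal X_l\cap B(x,h))\,\mathbb I_{\mathcal F_x}\,dx .$$
By Cauchy–Schwarz, the expectation is at most $Cl\int_{A'}\mathbb P(\mathcal F_x)^{1/2}dx$. This is $o(l)$ by dominated convergence. Since H1 holds and $|\partial S|=0$, the expected proportion of points with $\tilde Y_i\neq g^*(X_i)$ tends to zero. Consistency follows. ∎

*Proof of Lemma 4.* Put $u=\varepsilon-2\delta$ and $u'=\varepsilon+2\delta$. The first point to receive a given pseudo-label has no predecessors. By Proposition 1(i), a label $a'$ with $\varepsilon_{a'}=\varepsilon$ is therefore not assigned by time $T(u)$.

Suppose first that $\varepsilon_a<\varepsilon$ for some $a$. Take $4\delta<\varepsilon-\varepsilon_a$, and let $z$ minimize $e_a$. At time $T(u)$ we have $M_{1-a}=0$, and $e_a-u+\delta<0$ on $S\cap B(z,Kh)$. Proposition 1(ii) shows that this ball is filled.

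Suppose from now on that $\varepsilon_0=\varepsilon_1$, so that time $0$ is $u$-stable. We choose a small $\gamma\le1/3$, then $\alpha\le\gamma^{d+1}$, and then $\delta\ll\alpha$. In this proof $c$ and $C$ do not depend on $\gamma,\alpha,\delta$ or $K$. For small $\alpha$, the sets $\{e_0\le\varepsilon+2\alpha\}$ and $\{e_1\le\varepsilon+2\alpha\}$ are a positive distance apart.

*Step 1: choice of the label and the time.* Call the window of $x\in S$ *crowded* if $M_a(x)>\alpha m(x)$ for some $a$. Suppose that $v$ receives a label $a$ by time $T(u')$, and that no window was crowded before that step. Proposition 1(i) gives
$$e_a(v)\le\varepsilon+3\delta+\alpha/2. \tag{2}$$

Some window is crowded at time $T(u')$. Otherwise, (2) would give $M_0=0$ near a minimizer $x^*$ of $e_1$. By Proposition 1(ii), all points of $\mathcal X_l$ in the window of $x^*$ would have pseudo-label $1$. There are at least $(1-\delta)\rho_nm(x^*)>\alpha m(x^*)$ of them, a contradiction.

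Let $j$ be the first step that crowds a window, say that of $x_0$, and let $a$ be the label it assigns. Let $\tau$ be the first $u$-stable time with $\tau\ge j$. Then $\tau\le T(u')$. We work at time $\tau$.

By Proposition 1(iii), all pseudo-labels $1-a$ were assigned before step $j$. So they satisfy (2), and $M_{1-a}\le\alpha m$. Applying (2) to the point classified at step $j$, we also get $b:=e_a(x_0)-\varepsilon\in[0,\alpha]$.

Choose $r>0$, independent of $n$ and $x_0$, such that $|e_a-e_a(x_0)|\le\delta$ on $U=S\cap B(x_0,4r)$. On $U$ we have $e_a\le\varepsilon+2\alpha$ and $M_{1-a}=0$. Put
$$k=(b+4\delta)/u\le C\alpha,\qquad k'=(b-4\delta)/u'.$$
For $v\in\mathcal X_l\cap U$, Proposition 1 gives
$$\operatorname{pre}(v)\ge k'm(v)\ \text{ if $v$ is classified},\qquad M_a(v)\le km(v)\ \text{ if it is not.} \tag{3}$$

*Step 2: a small dense ball suffices.* Let $\bar m=\max_Sm$. Suppose that $B(z,h/4)$ contains more than $k\bar m$ pseudo-labels $a$, for some $z\in S\cap B(x_0,3r)$. By (3), $B(z,h/2)$ is filled.

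Assume that $B(z,th)$ is filled, with $1/2\le t\le K$, and let $y\in\mathcal X_l\cap B(z,(t+1/4)h)$. Take $y'\in[z,y]$ at distance $\min(\|y-z\|,h/2)$ from $y$. Then $B(y',h/4)\subset B(z,th)\cap B(y,h)$. For small $\alpha$, this ball contains at least $c\rho_n\lambda>k\bar m$ points of $\mathcal X_l$. So $y$ is classified, by (3). By induction, $B(z,Kh)$ is filled, as required.

*Step 3: such a ball exists.* Suppose not. Covering each window by boundedly many balls of radius $h/4$ centred in $S$, we get
$$M_a\le Ck\lambda\quad\text{on }S\cap B(x_0,2r). \tag{4}$$
Since the window of $x_0$ is crowded, $k\ge c\alpha$. Hence $k'\ge(1-\gamma)k$ for $\delta$ small enough.

Let $Z$ be the set of classified points in $B(x_0,r)$. Let $\nu(v)$ and $\nu^\circ(v)$ count the points of $Z$ in $B(v,h)$ and in $B(v,h/2)$. Write
$$\langle g\rangle=\sum_{v\in Z}e^{-\gamma\|v-x_0\|/h}g(v).$$
The window of $x_0$ contributes at least $c\alpha\lambda^2$ to $\langle m\rangle$. By (4), the points outside $B(x_0,r-h)$ contribute $O(\lambda^2h^{-d}e^{-\gamma r/h})=o(\lambda^2)$. The remaining points have all their predecessors in $Z$. Lemma 6(i) and (3) therefore give
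$$\langle\nu\rangle\ge(2-\gamma)(1-o(1))k'\langle m\rangle\ge(2-4\gamma)k\langle m\rangle. \tag{5}$$

Now fix $v\in Z$, and let $\mu(v)$ be the mean of $M_a$ over $E_v=\mathcal X_l\cap B(v,\gamma h)$. We have $\#E_v\ge c\gamma^d\lambda$.

Each $z\in Z\cap B(v,h)$ lies in the window of a proportion at least $1/2-C\gamma$ of the points of $E_v$. This follows from Lemma 5 with radii $\gamma h$ and $h$, the regularity of $v$, and $\delta\le\gamma^{d+1}$. If $z\in B(v,h/2)$, the proportion is one. Thus
$$\mu(v)\ge(1/2-C\gamma)\nu(v)+\nu^\circ(v)/2.$$

On the other hand, by (3) the unclassified $y\in E_v$ satisfy $M_a(y)\le km(y)\le(1+C\gamma)km(v)$. By (4), the classified ones form a proportion at most $Ck/\gamma^d\le C\gamma$ of $E_v$, and satisfy $M_a(y)\le Ckm(v)$. Hence $\mu(v)\le(1+C\gamma)km(v)$.

Sum the two bounds with the weights, and use Lemma 6(ii) and then (5). We obtain
$$(1+c_d-C\gamma)(1-2\gamma)\le1+C\gamma ,$$
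which is false for small $\gamma$. ∎

*Proof of Theorem 2.* For each leading label $a$, let $O_a$ be the component of $\{e_a<q^*\}$ containing $I_a$. Let $A_a\subset O_a$ be compact.

*Claim.* For every small $\alpha$ and then every small $\delta$, the following holds for large $n$. If all points of $S$ are $\delta$-regular, there is a leading label $a$ that is assigned to all but at most $C\alpha l$ points of $\mathcal X_l\cap A_a$. Here $C$ does not depend on $\alpha$ or $A_a$.

To prove it, enlarge $A_a$ to a compact path-connected subset of $O_a$ containing $\{e_a\le\varepsilon/2+1/4\}$. This is possible because $O_a$ is connected and relatively open in the convex set $S$. There is $\zeta>0$ such that $e_a\le s_n(\varepsilon-2\delta)-2\zeta$ on $A_a$ for all small $\delta$ and large $n$.

Take $K_0$ and $\delta_0$ from Lemma 1. Apply Lemma 4 with $K=K_0$, $\delta\le\alpha\le\delta_0$ and $\varepsilon+2\alpha\le\varepsilon/2+1/4$. It gives a label $a$, a stable time, and a filled ball centred in $A_a$. By Lemma 1, all of $A_a$ is filled at that time. Since $M_{1-a}\le\alpha m$ and $O(h^{-d})$ windows cover $S$, at most $C\alpha n\le C\alpha l$ points then have pseudo-label $1-a$. This proves the claim.

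*(a)* The set $O_a$ meets $I_{1-a}$. Otherwise its closure would lie in $\{e_a\le1/2\}\subset\{e_a<q^*\}$. Then $O_a$ would be both open and closed in $S$, hence equal to $S$, contradicting H2.

We may therefore choose $A_a\subset O_a\cap I_{1-a}$ compact with $P_X(A_a)>0$. Take $\alpha$ such that $C\alpha<P_X(A_a)/2$ for each leading $a$. Fix $\delta$ as in the claim, and put $\kappa_2=1/c_\delta$.

By Proposition 2, with probability tending to one, some label $a$ is assigned to at least $cl$ points of $A_a$. On that set $e_a-\min(e_0,e_1)\ge c$. Given the observed data and the output, the $Y_i$ are independent with means $\eta(X_i)$. Chebyshev's inequality and the law of large numbers now give $\mathbb P(L_n\ge L^*+c')\to1$ for some $c'>0$.

*(b)* For every $\delta$, all points of $S$ are now $\delta$-regular with probability tending to one. By H5, $O_a=\{e_a<q^*\}$, so the claim covers the compact subsets of this set.

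It remains to treat $\{e_a>q^*\}$ when it is non-empty, which forces $\rho<\infty$. Any compact subset of it lies in a compact path-connected subset $A'$ containing a minimizer $z$ of $e_{1-a}$. Put $u'=\varepsilon+2\delta$. Choose $\zeta$ such that $e_a\ge s_nu'+3\zeta$ on $A'$ for all small $\delta$ and large $n$. Take $K=K_0$ and $\delta\le\delta_0$.

By Lemma 2 with $\mathfrak B=\emptyset$, there is no pseudo-label $a$ in $B(A',(K+2)h)$ at time $T(u')$. Since $e_{1-a}(z)=\varepsilon$, Proposition 1(ii) shows that $B(z,Kh)$ is filled. Near $A'$ we have $e_{1-a}\le1-s_nu'-2\zeta\le s_nu'-\zeta$. So Lemma 1 shows that $A'$ is filled, with pseudo-label $1-a$.

Finally, let the compact sets exhaust $\{e_a<q^*\}$ and $\{e_a>q^*\}$, and let $\alpha\to0$. Since $\mathbb P\{e_a(X)=q^*\}=0$, the result follows. ∎

## Appendix B

This appendix contains two geometric facts and the sampling estimate.

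**Lemma 5.** *Let $x,z\in S$, $\|x-z\|\le D$ and $0<r\le D/3$. Then*
$$|S\cap B(x,r)\cap B(z,D)|\ge(1/2-2dr/D)\,|S\cap B(x,r)|.$$

*Proof.* We may assume $\|x-z\|>D-r$, since otherwise $B(x,r)\subset B(z,D)$. A ray from $z$ that meets $B(x,r)$ does so in a chord whose midpoint is at distance at most $D$ from $z$. By convexity, $S$ meets this chord in an initial segment. So at least half of the length of that segment lies in $B(z,D)$.

Integrate in polar coordinates about $z$. On $B(x,r)$ the radius lies between $D-2r$ and $D+r$. The ratio of the two volumes is therefore at least
$$\frac12\Big(\frac{D-2r}{D+r}\Big)^{d-1}\ge\frac12-\frac{2dr}D .\qquad∎$$

**Lemma 6.** *Let $Z\subset\mathbb R^d$ be finite and totally ordered, and let $w(v)=e^{-\theta\|v-x\|/h}$ with $0<\theta\le1$. Let $\nu(v)$ and $\nu^\circ(v)$ count the points of $Z$ in $B(v,h)$ and in $B(v,h/2)$. Let $\nu^-(v)$ count those in $B(v,h)$ that precede $v$. Then:*

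*(i) $\sum_Zw\nu\ge(2-\theta)\sum_Zw\nu^-$;*

*(ii) $\sum_Zw\nu^\circ\ge c_d\sum_Zw\nu$, where $c_d>0$ depends only on $d$.*

*Proof.* A pair $v'<v$ at distance less than $h$ contributes $w(v)$ to $\sum w\nu^-$. It contributes $w(v)+w(v')\ge(1+e^{-\theta})w(v)\ge(2-\theta)w(v)$ to $\sum w\nu$. This proves (i).

For (ii), partition $\mathbb R^d$ into cubes of diameter $h/3$. Let $n_i$ be the number of points of $Z$ in cube $i$, and $w_i$ the supremum of $w$ on it. Write $i\sim j$ if the two cubes are at distance less than $h$. Each cube has boundedly many such neighbours, and their weights are comparable. Using $2n_in_j\le n_i^2+n_j^2$,
$$\sum_Zw\nu\le\sum_{i\sim j}w_in_in_j\le C\sum_iw_in_i^2\le C'\sum_Zw\nu^\circ .\qquad∎$$

*Proof of Proposition 2.* Of the assumptions on $\eta$, only continuity is used. Split each grid cube into $J^d$ equal subcubes. In a subcube $F$ consider three counts: the points of $\mathcal X_l$, and the training points with each label. Call $F$ *atypical* if the first count differs from its mean by more than $\delta'l|F|$, or one of the others by more than $\delta'n|F|$.

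The boundary of a convex subset of a window meets $O(J^{d-1})$ subcubes. Also $m\ge c\lambda$, and $\eta$ is uniformly continuous. We can therefore fix $J$ large and $\delta'$ small so that, for large $n$, a cell with a point that is not $\delta$-regular has an atypical subcube in the block of $3^d$ grid cubes centred on it.

Among $k$ cells we can select $k'\ge3^{-d}k$ whose blocks are disjoint. There are at most $(6(3J)^d)^{k'}$ ways to choose, in each block, a subcube, a count and a sign for the deviation. Counts $Z_i$ of iid samples in disjoint sets satisfy
$$\mathbb E\exp\Big(\sum_it_iZ_i\Big)\le\exp\Big(\sum_i(e^{t_i}-1)\,\mathbb EZ_i\Big)\quad\text{for all real }t_i .$$
So the Chernoff bounds multiply. As $f$ is bounded and $l\ge cn$, each choice has probability at most $e^{-c\lambda k'}$. Sparseness follows because $\lambda\to\infty$.

Finally, if $c_\delta\lambda\ge\log n$, the probability that some point of $S$ is not $\delta$-regular is at most $Ch^{-d}/n=C/\lambda\to0$. ∎
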